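# A source coding theorem for summarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the summarization model of Graves, Ning and Basu, a summary lists $j$ of the binary events in a report, and the reader conditions on them without asking why they were chosen. We determine the semantic loss that can be guaranteed from the size of the source alone, for any number of events and any dependence among them.

For sources with $m=j^a$ reports, the worst-case loss is $0$ for $a\le1$, tends to $1/4$ for $1<a<2$, and tends to $1$ for $a>2$. When $K$ meanings matter to the reader, one minus the loss has order $1/K+j^{-E(a)}$, where $E$ is explicit, piecewise linear, and jumps at every even integer. Uniform sources obey a second exponent, which we also determine. Over a wide range of lengths, a summary of a uniform source of entropy $H$ is worth $(2+o(1))\sqrt{H\log j}$ bits in the worst case. If only the Shannon entropy $H\le\log j$ is constrained, the worst-case loss is $1-(1-H/\log j)^2+o(1)$.

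## I. Introduction

Consider a weather station that issues only the following five reports.

| Phenomena | A | B | C | D | E |
|---|:-:|:-:|:-:|:-:|:-:|
| Snow | | ✓ | | | |
| Hail | | | ✓ | | |
| Fog | | | | ✓ | |
| Smog | | | | | ✓ |
| *Probability* | 1/2 | 1/8 | 1/8 | 1/8 | 1/8 |

A compressor spends one bit on the calm report A and three bits on each of the others. For a summarizer the order of difficulty is reversed. The single line "snow" settles report B, while a reader told "no snow, no hail" gives A probability only $2/3$. This reader does not know the summarizer's rule, and so cannot infer that fog would have been mentioned.

Graves, Ning and Basu [1] formalized this setting in order to study the fundamental limits of summarization. They identified the optimal summarizer for a known source, and an asymptotically optimal one for a source drawn uniformly at random. Their results do not answer the question that Shannon's theorem answers for compression: given the size of the source, how much can a summary of a given length be relied on to convey? We answer it with matching achievability and converse bounds.

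The closest earlier results concern *witness sets*, also called teaching sets [2]. A witness set distinguishes one vector from every other vector of a family. Bondy [3] showed that $m-1$ coordinates always distinguish $m$ vectors. Kushilevitz, Linial, Rabinovich and Saks [4] showed that the average witness size is $O(\sqrt m)$, showed with a projective plane that this is tight, and studied the distribution of witness sizes. In our terms they locate the first transition, $m\approx j^2$, for uniform sources. Semantic loss also gives partial credit to a summary that leaves several candidates, and this credit produces an infinite sequence of further transitions.

The opposite extremal question, how large a family with short witnesses can be, is treated in [5], [6]. Guo and Spiess [7] compare readers who ignore the selection rule with readers who account for it. Arda and Yener [8] give a rate-distortion formulation of summarization in a different model.

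Our proofs borrow three ideas. The use of Bondy's theorem to count hard vectors comes from [4]. The counting of common neighbors of pairs is that of Kővári, Sós and Turán [9]. Our extremal source iterates a version of the example in [4], with the plane replaced by the polynomial codes of Kautz and Singleton [10]. The main new ingredient is Lemma 7, a recursive inequality that is sharp for both general and uniform sources.

## II. Notation

Sets are written in calligraphic font and $\log$ is to base 2. For a function $f$ on reports and a set $\mathcal C$ of reports, $f(\mathcal C)=\sum_{x\in\mathcal C}f(x)$.

A *source* is a distribution $p$ on $\mathcal X=\{0,1\}^v$, and $\mathcal S$ is its support. It is *flat* if it is uniform on $\mathcal S$. The coordinates are called *events*. A *cell of depth at most $t$* is the set of reports in $\mathcal S$ that agree with a given assignment to at most $t$ events. The empty set counts as a cell of every depth.

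We write $A\asymp B$ if, for all sufficiently large $j$, the ratio $A/B$ lies between two positive constants. These constants, and the meaning of "sufficiently large", depend only on the parameter $a$ below.

## III. System Model and Justification

A *summary* $y$ of length $j\le v$ consists of $j$ events and a value for each. We write $y\subset x$ if the report $x$ has these values, and $\mathcal X(y)=\{x:y\subset x\}$. Summarizers are extractive, so the summary of $x$ satisfies $y\subset x$. The reader forms the *summary interpretation*
$$i_y(x)=1_{\mathcal X(y)}(x)\,\frac{p(x)}{p(\mathcal X(y))}.$$

The *semantic weight* $u(x,\mathcal W)\ge0$ is the importance of conveying that $x\in\mathcal W$. It vanishes unless $x\in\mathcal W$. To fix the scale we require $\sum_{\mathcal W}u(x,\mathcal W)=1$ for every $x\in\mathcal S$. A set $\mathcal W$ that receives positive weight from some $x\in\mathcal S$ is called a *meaning*. By [1, Lemma 4], the semantic loss of a summarizer with output $Y$ is
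$$\mathbb E\sum_{\mathcal W}u(X,\mathcal W)\bigl(1-i_Y(\mathcal W)\bigr),\qquad X\sim p .$$
We call one minus the loss the *gain*.

**Definition 1.** The optimal gain at length $j$ is
$$G_j(p,u)=\sum_{x\in\mathcal S}p(x)\max_{y\subset x}\sum_{\mathcal W}u(x,\mathcal W)\,i_y(\mathcal W).$$

### A. Worst-case summarization

A compression guarantee depends on the probabilities of the reports and not on how the reports are written down. We ask for a guarantee of the same kind.

**Definition 2.** $\Gamma(j,m,K)$ is the infimum of $G_j(p,u)$ over all $v\ge j$, all sources with at most $m$ reports, and all weights with at most $K$ meanings. $\Gamma^\flat(j,m,K)$ is the same infimum over flat sources with exactly $m$ reports. We omit $K$ when it is unrestricted.

A code of $B\le\log m$ bits for a flat source lets its decoder find the report with probability $2^B/m$. We therefore call $\log(m\Gamma)$, or $\log(m\Gamma^\flat)$, the *worth* of a summary in bits.

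## IV. Results

We first remove the semantic weights from the achievability problem. For $x\in\mathcal S$, let $\lambda(x)$ be the least probability of a cell of depth at most $j$ that contains $x$. Put
$$g(x)=\frac{p(x)^2}{\lambda(x)},\qquad G_j(p)=g(\mathcal S).$$

**Lemma 3.** *If $u$ has at most $K$ meanings, then $G_j(p,u)\ge\max\{G_j(p),1/K\}$. If $u(x,\{x\})=1$ for all $x\in\mathcal S$, then $G_j(p,u)=G_j(p)$.*

See Appendix A for the proof.

The first bound is attained by choosing the least probable true summary, and the second by always listing the same events. A coin toss between these two rules therefore attains the order in both theorems below, with no knowledge of $u$.

**Theorem 4.** *Fix $a>0$, not an even integer. Let $L=\lfloor a/2\rfloor$ and $m=\lfloor j^a\rfloor$. Then, uniformly in $K\ge1$,*
$$\Gamma(j,m,K)\asymp\frac1K+j^{-E(a)},\qquad E(a)=a-3+\frac{2L+3-a}{2^L}.$$

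See Appendix C for the proof. The first pieces of the exponent are as follows.

| $a$ | $(0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ |
|---|:-:|:-:|:-:|:-:|
| $E(a)$ | $0$ | $(a-1)/2$ | $(3a-5)/4$ | $(7a-15)/8$ |

The exponent jumps by $2^{-L}$ at $a=2L$, and $a-E(a)\to3$ as $a\to\infty$. A summary of a large source is thus worth about $3\log j$ bits in the worst case. For comparison, a fixed list of $j$ events is worth only $\log(j+1)$ bits when the reports are the $m>j$ unit vectors. The theorem also shows that the difficulty does not come from asking for the whole report, since about $j^{E(a)}$ meanings already cause all of it.

Flat sources do better.

**Theorem 5.** *Fix $a>0$ and let $m=\lfloor j^a\rfloor$. Then, uniformly in $K\ge1$,*
$$\Gamma^\flat(j,m,K)\asymp\frac1K+j^{\,b(a)-a},\qquad b(a)=\min_{L\in\{0,1,2,\dots\}}\max\Bigl\{2L,\ \frac{a+L^2}{L+1}\Bigr\}.$$

See Appendix C for the proof.

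The function $b$ equals $a$ on $(0,2]$, which is essentially the result of [4]. It then equals $2$ on $[2,3]$, $(a+1)/2$ on $[3,7]$, and $4$ on $[7,8]$, and it continues to alternate between plateaus and slopes. It grows like $2\sqrt a$. The proof gives explicit bounds, which also cover much shorter summaries.

**Corollary 6.** *Let $H$ be an integer and $B=\log\bigl(2^H\,\Gamma^\flat(j,2^H)\bigr)$.*

1. *If $j\le\sqrt H$, then $j/8-2\le B\le j$.*
2. *If $H\to\infty$, $\log j/\log H\to\infty$ and $\log j/H\to0$, then*
$$B=(2+o(1))\sqrt{H\log j}.$$

See Appendix D for the proof.

For every flat source, then, summarization keeps pace with compression, up to a constant factor, until the length reaches $\sqrt H$. Beyond that point very long summaries may add little.

Both theorems owe their achievability to the following inequality. It bounds the total ambiguity $\lambda(\mathcal C)$ in a cell by the total ambiguity in a subcell. The subcell costs $O(h)$ further events and is $h^2$ times smaller.

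**Lemma 7.** *Let $h$ be a positive integer and let $\mathcal C$ be a cell of depth at most $t\le j-8h$. There is a cell $\mathcal B\subseteq\mathcal C$ of depth at most $t+8h$ such that $|\mathcal B|\le|\mathcal C|/h^2$, $g(\mathcal B)\le g(\mathcal C)/h^2$, and*
$$\lambda(\mathcal C)\le4g(\mathcal C)+2|\mathcal C|\sqrt{g(\mathcal C)\,\lambda(\mathcal B)}.\tag{1}$$

See Appendix B for the proof.

When the gain does not vanish, its limiting value can be found as well.

**Theorem 8.**

1. *If $m\le j+1$, then $\Gamma(j,m)=1$. If $m\le j^2/4$, then $\Gamma(j,m)\ge3/4$. If $m\le j^2/4$ and $m/j\to\infty$, then $\Gamma(j,m,K)\to3/4$ for every $K\ge2$.*
2. *Let $\ell(j,H)$ be the supremum of $1-G_j(p,u)$ over all $v\ge j$, all weights, and all sources of Shannon entropy at most $H$. Uniformly for $0\le H\le\log j$, as $j\to\infty$,*
$$0\le1-\Bigl(1-\frac H{\log j}\Bigr)^2-\ell(j,H)=O\Bigl(\frac{\log\log j}{\log j}\Bigr).$$

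See Appendix E for the proof.

To guarantee a fixed loss $\delta\in(0,1)$ at entropy $H\to\infty$, it is therefore necessary and sufficient that
$$\log j\ge(1+o(1))\,\frac{H}{1-\sqrt{1-\delta}}.$$
Compression needs a length linear in the entropy, while summarization may need an exponential one.

Finally, the exponents can be attained by a greedy rule, and they can be attained in the universal setting of [1] with a history length that does not depend on $v$.

**Proposition 9.** *Let $p$ have at most $m\ge2$ reports. For all weights, each of the following summarizers has gain at least $(1-m^{-1/2})G_j(p)$.*

1. *Repeatedly list the event whose value in the report is least likely given those already listed, up to length $\min\{v,\lceil3j\ln m\rceil\}$.*
2. *Without knowing $p$, choose the true summary of length $j$ that matches the fewest of $n\ge m^6$ independent past reports.*

See Appendix F for the proof.

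## V. Conclusion

Rare reports that resemble many common ones can keep a reader from recognizing the common ones. The rare reports can in turn be hidden by still rarer ones, but each further layer requires about $j^2$ times as many reports. The source in Lemma 11 is built on this principle, and Lemma 7 shows that no other arrangement does substantially more harm. This accounts for the infinitely many transitions.

The results are worst-case statements, and a particular source may be far easier to summarize. They leave open the shape of the transitions at $m=\Theta(j^{2L})$ in Theorem 4, and the limits under a constraint on Rényi entropy of order strictly between 0 and 1.

## Appendix A. Lemmas

Since $p(x)=\sqrt{g(x)\lambda(x)}$, the Cauchy–Schwarz inequality gives
$$p(\mathcal C)^2\le g(\mathcal C)\,\lambda(\mathcal C)\qquad\text{for all }\mathcal C\subseteq\mathcal S.\tag{2}$$

*Proof of Lemma 3.* If $x\in\mathcal W$, then $i_y(\mathcal W)\ge i_y(x)$. Adding true events to a summary can only shrink its cell, so $\max_{y\subset x}i_y(x)=p(x)/\lambda(x)$. This gives $G_j(p,u)\ge G_j(p)$, with equality for singleton weights.

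Now list a fixed set of $j$ events. Then $i_y$ is the true conditional law of $X$ given $Y=y$. The numbers $c(\mathcal W)=\mathbb E[u(X,\mathcal W)\mid Y=y]$ sum to one and satisfy $c(\mathcal W)\le i_y(\mathcal W)$, and at most $K$ of them are nonzero. The conditional gain is therefore
$$\sum_{\mathcal W} c(\mathcal W)\,i_y(\mathcal W)\ge\sum_{\mathcal W} c(\mathcal W)^2\ge1/K.\qquad\blacksquare$$

**Lemma 10 (Bondy [3]).** *Any $k\ge1$ distinct reports have distinct restrictions to some set of at most $k-1$ events.*

*Proof.* While two of the reports agree on the chosen events, add an event on which they differ. Each step increases the number of distinct restrictions. ∎

The next lemma supplies the source used in our converses.

**Lemma 11.** *Let $D\ge1$ and $L\ge0$ be integers, and let $q\ge2Dj$ be prime. Let $N_0,\dots,N_L\le q^{D+1}$ be positive integers with $N_l\ge2j$ for $l<L$, and let $w_0,\dots,w_L>0$. Put*
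$$M_L=N_Lw_L,\qquad M_l=N_lw_l+q^2M_{l+1}\quad(l<L).$$
*There is a source whose reports fall into levels $0,\dots,L$, level $l$ consisting of $q^{2l}N_l$ reports of probability $w_l/M_0$ each, such that*
$$G_j(p)\le Q:=\frac1{M_0}\Bigl(q^{2L}M_L+\sum_{l<L}\frac{2q^{2l-1}N_lw_l^2}{M_{l+1}}\Bigr).\tag{3}$$
*For every $K$ there are weights with at most $K$ meanings for which $G_j(p,u)\le Q+4L/K$. No report is zero, and the reports of level $0$ are unit vectors.*

*Proof.* Take a rooted tree with levels $0,\dots,L$, in which every node of level $l<L$ has $q^2$ children, labeled by the pairs $(s,t)\in\mathbb F_q^2$. For each $l$ choose a set $\mathcal F_l$ of $N_l$ polynomials over $\mathbb F_q$ of degree at most $D$.

For each node $z$ of level $l$ and each $f\in\mathcal F_l$, introduce an event $(z,f)$ and a report $x_{z,f}$ of weight $w_l$. The events that occur in $x_{z,f}$ are exactly the following:

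- the event $(z,f)$;
- for each proper ancestor $z'$ of $z$, the events $(z',f')$ with $f'(s)=t$, where $(s,t)$ labels the child of $z'$ on the path to $z$.

The reports are distinct, because $(z,f)$ is the unique deepest event occurring in $x_{z,f}$. The subtree of a node of level $l$ has total weight $M_l$. If there are fewer than $j$ events, add events that never occur.

Let $y\subset x_{z,f}$, where $z$ has level $l<L$. Consider the $q$ subtrees rooted at the children $(s,f(s))$ of $z$. Say that an entry of $y$ *spoils* such a subtree if some report in the subtree disagrees with it.

- An event of a proper ancestor of $z$ spoils none, since it is constant on the subtree of $z$.
- The event $(z,f)$ spoils none.
- An event $(z,f')$ with $f'\ne f$ spoils those with $f'(s)=f(s)$, of which there are at most $D$.
- An event of a proper descendant of $z$ spoils at most one.
- Every other event is zero throughout the subtree of $z$ and spoils none.

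Hence at least $q-Dj\ge q/2$ of these subtrees lie entirely in $\mathcal X(y)$. Writing $P_z$ for the weight of $\mathcal X(y)$ within the subtree of $z$, we obtain
$$P_z\ge qM_{l+1}/2.\tag{4}$$
Thus $i_y(x_{z,f})\le2w_l/(qM_{l+1})$. Summing over all reports, with the bound $i_y\le1$ on level $L$, gives (3).

The claim about $K$ is trivial if $L=0$ or $K\le L$. Otherwise let $K'=\lfloor(K-1)/L\rfloor$, so that $K'\ge K/(2L)$. For each $l<L$, split $\mathcal F_l$ into $K'$ parts of size at most $N_l/K'+1$. Each part defines a meaning, consisting of the reports of level $l$ whose polynomial lies in that part. Level $L$ forms one more meaning. Each report puts semantic weight one on its own meaning.

Fix a summary $y$ and a meaning $\mathcal W$ of level $l<L$. Let $z$ be a node of level $l$ for which $\sigma_z\ge1$ of the reports $x_{z,f}$ lie in $\mathcal X(y)$. These reports differ only on the events of $z$. If $y$ says that one of those events occurs, then $\sigma_z=1$. Otherwise $\sigma_z\ge N_l-j\ge N_l/2$.

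In both cases at most $1+2\sigma_z/K'$ of the $\sigma_z$ reports belong to $\mathcal W$. By (4) and $P_z\ge\sigma_zw_l$, their total weight is at most
$$\Bigl(\frac{2w_l}{qM_{l+1}}+\frac2{K'}\Bigr)P_z .$$
The subtrees of these nodes are disjoint, so $i_y(\mathcal W)\le2w_l/(qM_{l+1})+2/K'$. Summing as before gives $G_j(p,u)\le Q+4L/K$. ∎

## Appendix B. Proof of Lemma 7

Assume $\mathcal C\ne\emptyset$, and put $k=2h$. Define a probability measure on $\mathcal C$ by
$$\nu(z)=\frac1{2|\mathcal C|}+\frac{g(z)}{2g(\mathcal C)}.$$
Call $x\in\mathcal C$ *ordinary* if fixing at most $k-1$ further events to their values in $x$ can give a subcell of $\nu$-measure at most $1/k$. Call it *exceptional* otherwise.

There are fewer than $k$ exceptional reports. Otherwise Lemma 10 would place $k$ of them in disjoint subcells, each of measure greater than $1/k$. Applying Lemma 10 to all the exceptional reports places them in disjoint subcells of depth at most $j$. Hence
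$$\sum_{x\text{ exceptional}}\lambda(x)\le p(\mathcal C).\tag{5}$$

For an ordinary $x$, start with a subcell as in the definition. While some event, fixed to its value in $x$, would remove $\nu$-measure greater than $1/k^2$, fix it. This happens at most $k-1$ times. The result is a cell $\mathcal N_x\ni x$, cut out of $\mathcal C$ by at most $2k-2$ events, such that
$$\nu\{z\in\mathcal N_x:z_e\ne x_e\}\le1/k^2\qquad\text{for every event }e.$$

Let $x\ne x'$ be ordinary, and choose $e$ with $x_e\ne x'_e$. Every report in $\mathcal N_x\cap\mathcal N_{x'}$ disagrees at $e$ with $x$ or with $x'$. Therefore
$$\nu(\mathcal N_x\cap\mathcal N_{x'})\le\frac2{k^2}=\frac1{2h^2}.$$
Let $\mathcal B$ be the intersection of this form with the largest $\lambda(\mathcal B)$, or the empty set if there is no such pair. It has depth at most $t+8h$. By the definition of $\nu$, it satisfies the stated bounds on $|\mathcal B|$ and $g(\mathcal B)$.

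Let $d(z)$ be the number of ordinary $x$ with $z\in\mathcal N_x$. We use (5), the bound $\lambda(x)\le p(\mathcal N_x)$, and the inequality $d\le1+\sqrt{d(d-1)}$, which holds for all integers $d\ge0$. They give
$$\lambda(\mathcal C)\le p(\mathcal C)+\sum_{z\in\mathcal C}p(z)d(z)\le2p(\mathcal C)+\sum_{z\in\mathcal C}p(z)\sqrt{d(z)(d(z)-1)}.$$
By Cauchy–Schwarz, the square of the last sum is at most
$$g(\mathcal C)\sum_{z\in\mathcal C}\lambda(z)d(z)(d(z)-1)=g(\mathcal C)\sum_{x\ne x'}\lambda(\mathcal N_x\cap\mathcal N_{x'})\le g(\mathcal C)\,|\mathcal C|^2\lambda(\mathcal B),$$
where $(x,x')$ ranges over ordered pairs of distinct ordinary reports. By (2),
$$2p(\mathcal C)\le2\sqrt{g(\mathcal C)\lambda(\mathcal C)}\le\lambda(\mathcal C)/2+2g(\mathcal C).$$
Substituting these two bounds and rearranging gives (1). ∎

## Appendix C. Proofs of main results

### Proof of Theorem 4

For an integer $l\ge0$ and positive $M,h$, define
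$$\gamma_l(M,h)=\frac{h^3}M\Bigl(\frac M{h^{2l+3}}\Bigr)^{2^{-l}}.$$
Then
$$\gamma_0=1,\qquad\gamma_l(M,h)^2=\frac hM\,\gamma_{l-1}(M/h^2,h).\tag{6}$$
By induction, $\gamma_l(M,h)\le1$ when $h\ge1$ and $M\ge h^{2l}$. Also $\gamma_L(m,h)\asymp j^{-E(a)}$ whenever $h\asymp j$.

*Achievability.* Let $h=\lfloor j/(8L+8)\rfloor$. Since $2L<a<2L+2$, we have $h^{2L}\le m<h^{2L+2}$ for large $j$.

We prove the following by induction on $l\le L$. If $h^{2l}\le M<h^{2l+2}$, and $\mathcal C$ is a cell of depth at most $j-8h(l+1)$ with $|\mathcal C|\le M$, then
$$\lambda(\mathcal C)\le\frac{16\,g(\mathcal C)}{\gamma_l(M,h)^2}.\tag{7}$$

Take $\mathcal B$ from Lemma 7. If $l=0$, then $|\mathcal B|<1$, so (1) gives $\lambda(\mathcal C)\le4g(\mathcal C)$. If $l\ge1$, the induction hypothesis applies to $\mathcal B$ with $M/h^2$ in place of $M$, and yields
$$\lambda(\mathcal B)\le\frac{16\,g(\mathcal C)}{h^2\,\gamma_{l-1}(M/h^2,h)^2}.$$
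Now (1) and (6) give
$$\lambda(\mathcal C)\le4g(\mathcal C)+\frac{8M\,g(\mathcal C)}{h\,\gamma_{l-1}(M/h^2,h)}=\Bigl(4+\frac8{\gamma_l(M,h)^2}\Bigr)g(\mathcal C).$$
This proves (7), because $\gamma_l(M,h)\le1$.

Apply (7) and (2) to $\mathcal C=\mathcal S$, with $l=L$ and $M=m$. We obtain $1\le16\,G_j(p)^2/\gamma_L(m,h)^2$, that is, $G_j(p)\ge\gamma_L(m,h)/4$. Lemma 3 completes the lower bound on $\Gamma$.

*Converse.* There is nothing to prove for $L=0$, so let $L\ge1$. Take $D=\lceil a\rceil$ and a prime $q\in[2Dj,4Dj]$, and put
$$N_l=\Bigl\lfloor\frac m{(L+1)q^{2l}}\Bigr\rfloor,\qquad m_l=q^{2l}N_l.$$
Since $a>2L$, for large $j$ we have $N_L\ge1$, and $N_l\ge q^2\ge2j$ for $l<L$. Moreover $N_l\le m\le q^{D+1}$ and $m/(2L+2)\le m_l\le m/(L+1)$. Thus Lemma 11 applies, and its source has at most $m$ reports.

Write $\gamma=\gamma_L(m,q)$. Give level $l$ the total weight
$$\mu_l=\frac\gamma{\gamma_{L-l}(m/q^{2l},q)},$$
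so that $w_l=\mu_l/m_l$. Then $\mu_0=1$ and $\mu_L=\gamma$. By (6),
$$\mu_l^2/\mu_{l+1}=\gamma m/q^{2l+1}.$$
Since $M_0\ge1$ and $M_{l+1}\ge\mu_{l+1}/q^{2l+2}$, we have
$$Q\le\mu_L+\sum_{l<L}\frac{2q^{2l+1}\mu_l^2}{m_l\,\mu_{l+1}}\le\bigl(1+4L(L+1)\bigr)\gamma.$$
Hence $\Gamma(j,m,K)\le(2L+1)^2\gamma_L(m,q)+4L/K$, as required. ∎

### Proof of Theorem 5

*Achievability.* Let $p$ be flat on $m$ reports, and put $I=mG_j(p)$, so that $1\le I\le m$. Let $h\ge2$ be an integer, and let $r$ be the integer with $h^{2r}\le I<h^{2r+2}$. We show that
$$j\ge8h(r+1)\quad\Longrightarrow\quad3I\ge\bigl(mh^{r^2}\bigr)^{1/(r+1)}.\tag{8}$$

Multiply $p$, $\lambda$ and $g$ by $m$. This preserves (2) and Lemma 7. Now every report has weight one, $\lambda(x)$ is the size of a smallest cell of depth at most $j$ containing $x$, $g(x)=1/\lambda(x)$, and $g(\mathcal S)=I$. A nonempty cell $\mathcal B$ of depth at most $j$ has $g(\mathcal B)\ge1$, because $\lambda(x)\le|\mathcal B|$ for all $x\in\mathcal B$.

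We prove the following by induction on $l\le r$. If $h^{2l}\le J<h^{2l+2}$, and $\mathcal C$ is a cell of depth at most $j-8h(l+1)$ with $g(\mathcal C)\le J$, then
$$\lambda(\mathcal C)\le4\cdot6^l\,J^{2l+1}h^{-2l^2}.\tag{9}$$

Take $\mathcal B$ from Lemma 7. If $l=0$, then $g(\mathcal B)<1$, so $\mathcal B$ is empty and (1) gives (9). If $l\ge1$, the induction hypothesis with $J/h^2$ in place of $J$ gives
$$\lambda(\mathcal B)\le\Lambda:=4\cdot6^{l-1}J^{2l-1}h^{-2l^2}.$$
Here $\Lambda\ge4$, since $J\ge h^{2l}$. By (2), $|\mathcal C|\le\sqrt{J\lambda(\mathcal C)}$. Thus (1) becomes
$$\lambda(\mathcal C)\le4J+2J\sqrt{\lambda(\mathcal C)\Lambda}\le4J+\tfrac12\lambda(\mathcal C)+2J^2\Lambda.$$
It follows that $\lambda(\mathcal C)\le8J+4J^2\Lambda\le6J^2\Lambda$, which is (9).

Taking $\mathcal C=\mathcal S$, $l=r$ and $J=I$ gives
$$m^2\le I\,\lambda(\mathcal S)\le4\cdot6^rI^{2r+2}h^{-2r^2}\le(3I)^{2r+2}h^{-2r^2},$$
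which proves (8).

Now let $m=\lfloor j^a\rfloor$ and $h=\lfloor j/(8a+8)\rfloor$. Since $h^{2r}\le m$, we have $r\le a$ for large $j$, so (8) applies. Together with $I\ge h^{2r}$, it shows that $I$ is at least a constant, depending only on $a$, times
$$j^{\max\{2r,\,(a+r^2)/(r+1)\}}\ge j^{b(a)}.$$
Lemma 3 completes the lower bound on $\Gamma^\flat$.

*Converse.* Let $D\ge1$ and $L\ge0$ be any integers, and let $q\ge2Dj$ be a prime with $m\le q^{D+1}$. We show that
$$\Gamma^\flat(j,m,K)\le\frac{(2L+3)J}m+\frac{4L}K,\qquad J=\max\Bigl\{q^{2L},\bigl(mq^{L^2}\bigr)^{1/(L+1)}\Bigr\}.\tag{10}$$

For $l<L$ put $R_l=Jq^{1-2l}$, so that $R_l\ge q^3$. Set $M_0=m$ and $M_{l+1}=\lceil M_l/R_l\rceil$. Stop at the first index $L'$ for which $L'=L$ or $M_{L'}<3q^2$. Put $N_{L'}=M_{L'}$, and for $l<L'$ put
$$N_l=M_l-q^2M_{l+1}\ge M_l/2-q^2\ge q^2/2\ge2j.$$
Lemma 11, with depth $L'$ and all $w_l=1$, gives a flat source on exactly $m$ reports.

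Each term of the sum in (3) is at most $2q^{2l-1}R_l=2J$. If $L'<L$, then $q^{2L'}M_{L'}\le3q^{2L}\le3J$. If $L'=L$, the roundings add at most $1+q^{-3}+q^{-6}+\dots\le2$ to $M_L$. Hence
$$M_L\le\frac m{\prod_{l<L}R_l}+2=\frac m{J^Lq^{2L-L^2}}+2\le Jq^{-2L}+2,$$
and again $q^{2L'}M_{L'}\le3J$. Thus $mQ\le(2L+3)J$, which proves (10).

For $m=\lfloor j^a\rfloor$, take $D=\lceil a\rceil$, a prime $q\in[2Dj,4Dj]$, and an $L$ attaining the minimum in $b(a)$. Then $J\asymp j^{b(a)}$. ∎

## Appendix D. Proof of Corollary 6

For the lower bounds, take any flat source on $m=2^H$ reports, with $I$ and $r$ as in (8).

*Part 1.* Let $h=2$. If $j<16(r+1)$, then $\log I\ge2r>j/8-2$. Otherwise (8) and $j\le\sqrt H$ give
$$\log I\ge\frac H{r+1}-2\ge\frac{16H}j-2\ge\frac j8-2.$$
For the upper bound, the uniform source on $\{0,1\}^H$ has $I=2^j$.

*Part 2.* Let $h=\lfloor j/(8H+8)\rfloor$, so that $\log h=(1+o(1))\log j$. Since $r\le H$, (8) applies. With the inequality of arithmetic and geometric means, it gives
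$$\log(3I)\ge\frac{H+r^2\log h}{r+1}\ge\frac H{r+1}+(r+1)\log h-2\log h\ge2\sqrt{H\log h}-2\log h.$$

For the upper bound, use (10) with $D=H$, a prime $q\in[2Hj,4Hj]$, and $L=\lfloor\sqrt{H/\log q}\rfloor$. Since $H<(L+1)^2\log q$, we have $\log J\le(2L+1)\log q$. Therefore
$$B\le2\sqrt{H\log q}+\log q+\log(2L+3).$$
Under the hypotheses of part 2, both bounds equal $(2+o(1))\sqrt{H\log j}$. ∎

## Appendix E. Proof of Theorem 8

*Part 1.* The first assertion is Lemma 10. Suppose $m\le j^2/4$, and call $x$ *ambiguous* if $\lambda(x)>p(x)$. We count the ambiguous reports as in [4].

If there were $k=\lceil j/2\rceil$ of them, Lemma 10 would put them in disjoint cells of depth at most $k-1$. A report in such a cell of size $s$ can be isolated with $k+s-2$ events. Each of these cells would therefore have $s\ge j-k+3>j/2$ reports, which contradicts $m\le j^2/4$.

So there are fewer than $k$ ambiguous reports, and Lemma 10 puts all of them in disjoint cells $\mathcal C_x$ of depth at most $j$. Therefore
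$$1-G_j(p)\le\sum_{x\text{ ambiguous}}p(x)\Bigl(1-\frac{p(x)}{p(\mathcal C_x)}\Bigr)\le\sum_{x\text{ ambiguous}}\frac{p(\mathcal C_x)}4\le\frac14.$$

For the converse, give probability $1/2$ to the zero report and spread the rest evenly over $m-1$ unit vectors. Use the two meanings "zero" and "not zero". Every true summary of the zero report has probability at least $1-j/(2m-2)=1-o(1)$. That report alone contributes loss $1/4-o(1)$.

*Part 2.* At most $j$ reports have $p(x)\ge1/j$. By Markov's inequality for $\log(1/p(X))$, their total probability is at least $1-H/\log j$. Lemma 10 puts them in disjoint cells of depth at most $j$, so their values of $\lambda$ sum to at most one. By (2),
$$G_j(p)\ge(1-H/\log j)^2 .$$

For the converse, let $j$ be large. Apply Lemma 11 with $L=D=1$, a prime $q\in[2j,4j]$, $N_0=q\lceil\log q\rceil^2$ and $N_1=1$. Give level $1$ total probability $\mu=1/\log q$. The resulting source $p'$ satisfies
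$$G_j(p')\le\mu+\frac{2q}{N_0\mu}\le\frac3{\log q}.$$
Its entropy is at most
$$H':=1+\log N_0+\mu\log q^2=\log j+O(\log\log j).$$

Put $\theta=\max\{H-1,0\}/H'$. Let $p$ draw from $p'$ with probability $\theta$, and give the zero report otherwise. Then $p$ has entropy at most $H$, and
$$\theta=H/\log j-O(\log\log j/\log j).$$

The nonzero reports contribute at most $\theta\,G_j(p')$ to $G_j(p)$. A true summary of the zero report excludes at most $j$ reports of level $0$, so it has probability at least $1-\mu-j/N_0$. Hence
$$G_j(p)\le\frac{(1-\theta)^2}{1-\mu-j/N_0}+\frac3{\log q}=\Bigl(1-\frac H{\log j}\Bigr)^2+O\Bigl(\frac{\log\log j}{\log j}\Bigr).$$
Lemma 3 turns the two bounds on $G_j(p)$ into the stated bounds on $\ell(j,H)$. ∎

## Appendix F. Proof of Proposition 9

Suppose a summarizer gives each $x\in\mathcal S$ a true summary of probability at most $\lambda(x)+\varepsilon$. Since $p(x)\le\lambda(x)$,
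$$\frac{p(x)^2}{\lambda(x)}-\frac{p(x)^2}{\lambda(x)+\varepsilon}\le\varepsilon.$$
Its gain is therefore at least $G_j(p)-m\varepsilon$, for all weights. As $G_j(p)\ge\sum_xp(x)^2\ge1/m$, it suffices to obtain $\mathbb E\varepsilon\le m^{-5/2}$.

For the first summarizer we use the standard greedy covering argument [11]. If the current cell has probability $P>\lambda(x)$, then one of the $j$ events of an optimal summary removes at least $(P-\lambda(x))/j$ from it. Each greedy step thus multiplies the excess over $\lambda(x)$ by at most $1-1/j$. After $\lceil3j\ln m\rceil$ steps the excess is at most $m^{-3}$. If all $v$ events are listed sooner, there is no excess.

For the second summarizer, let $\pi$ be the empirical distribution of the history. On every set, $\pi$ and $p$ differ by at most $\|\pi-p\|_1/2$, so we may take $\varepsilon=\|\pi-p\|_1$. Finally,
$$\mathbb E\|\pi-p\|_1\le\sum_x\sqrt{p(x)/n}\le\sqrt{m/n}\le m^{-5/2}.\qquad\blacksquare$$
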